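# The Price of Repeated Setups in Order Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider jobs that consist of several operations and share one machine, which has to be set up whenever it turns to another family of operations. The objective is the total weighted completion time. Mäcker, Meyer auf der Heide and Pukrop approximate this problem through a relaxation in which every family is set up only once. We ask how much the repeated setups can cost.

We show that, over instances with arbitrarily many families, the worst-case ratio between the two optima is exactly $1+1/\sqrt2$. More generally, if a repeated setup takes a fraction $\lambda\in[0,1]$ of the time of the first one, the ratio is exactly $1+\sqrt{\lambda/2}$. The lower bound holds with unit weights and unit setup times, and the upper bound is algorithmic.

## 1 Introduction

In order scheduling, a job is finished only when all of its operations are. If these belong to different families, the machine faces a trade-off. Switching between families often wastes time on setups. Switching rarely means working for late jobs while urgent ones wait.

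A machine that never loses a setup has no such conflict. This is the *one-time setup problem* of Mäcker, Meyer auf der Heide and Pukrop [9], who use it as a relaxation and lose a factor of $1+\sqrt2$ in returning to the original problem. The ratio between the two optima also has a meaning of its own. It measures how much can be gained by equipment that keeps its tools mounted or its data loaded. We call the worst case of this ratio the *price of repeated setups*.

The same question arises when a setup is only partly lost, so that repeating it is cheaper than performing it for the first time. How does the price depend on this discount?

### 1.1 Contribution & Results

We determine the price exactly. If repeated setups take a fraction $\lambda\in[0,1]$ of the full setup time and the number of families is unrestricted, it equals
$$1+\sqrt{\lambda/2}.$$
In the model of [9], where $\lambda=1$, this is about $1.707$. Because of the square root, even cheap repetitions matter: at $\lambda=0.02$ the price is still $1.1$.

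The upper bound (Section 4) comes from cutting each family into batches along a randomly shifted grid.

The main work is the lower bound (Section 5), which has to hold for every schedule. We first find a distribution of work within a family that no batching handles well, provided that the jobs finish in a prescribed order. This distribution, however, rewards changing the order. We therefore superimpose copies of it at all scales and prove that they protect each other. Whatever a reordering saves on the large copies, it loses by moving forward the first setups of the small ones.

In Section 6 we show that the price stays the same on a machine that holds any fixed number of setups at once. As a by-product, the approximation factors of [9] drop from $1+\sqrt2$ to $1+1/\sqrt2$ for a constant number of families, and from $2+2\sqrt2$ to $2+\sqrt2$ in general.

## 2 Model

There are $n$ jobs. Job $j$ has a weight $w(j)\ge0$ and is a nonempty set of operations. Operation $o$ has a processing time $p(o)\ge0$ and belongs to one of $K$ families. Family $f$ has a setup time $s(f)\ge0$. The total number of operations is $m$.

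A schedule $\pi$ is a permutation of the operations. A setup directly precedes the first operation and every operation whose predecessor is of another family. For a parameter $\lambda\in[0,1]$, the first setup of $f$ takes time $s(f)$ and each later one takes time $\lambda s(f)$.

Let $C_j^\lambda(\pi)$ be the time at which the last operation of $j$ ends, and put
$$C^\lambda(\pi)=\sum_j w(j)\,C_j^\lambda(\pi),\qquad \mathrm{Opt}_\lambda=\min_\pi C^\lambda(\pi).$$

For $\lambda=1$ this is the problem $1|s_f,\ assembly|\sum w_jC_j$, and for $\lambda=0$ it is the one-time setup problem. In [9] a one-time setup may also be performed early, but postponing it until it is needed never hurts.

The price of repeated setups is the supremum of $\mathrm{Opt}_\lambda/\mathrm{Opt}_0$ over all instances with $\mathrm{Opt}_0>0$. For $\lambda=0$ it is trivially $1$, so in the proofs we assume $\lambda>0$. We write $b=\sqrt{2\lambda}$ and $z^+=\max\{z,0\}$. Note that
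$$\lambda/b=b/2=\sqrt{\lambda/2}.$$

## 3 Related Work

Multi-operation jobs with family setups were studied by Gerodimos et al. [6], and Ng et al. [10] proved the unweighted problem strongly NP-hard. For jobs with a single operation, Divakaran and Saks [5] gave a $2$-approximation.

The closest work is [9]. It shows $\mathrm{Opt}_1\le(1+\sqrt2)\,\mathrm{Opt}_0$ and asks whether a better transformation exists. Its tightness example concerns that particular algorithm and gives no lower bound on the ratio of the optima. We take two ideas from it: filling batches up to a multiple of the setup time, and accounting for the delay of a job family by family. The use of zero-length operations to make setups act like precedence constraints also appears there.

Batching a fixed sequence is a classical subject. The dynamic program we use is the lot-sizing recursion of Wagner and Whitin [11]. Bein et al. [2] obtained the optimal deterministic competitive ratio $2$ for batching a list online, and Theorem 1(c) below is an analogue of their upper bound. Random offsets are a standard tool for min-sum objectives; see, for example, Goemans and Kleinberg [7].

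With one family and a fixed job order, our cost function has the form of the inspection problem of Barlow et al. [1]. Diamond [4] solved a related minimax problem by randomizing over a one-parameter family of inspection schedules. Our hard distribution is the well-known stationary waiting time of an M/D/1 queue. In the list batching and inspection problems the sequence cannot be rearranged, whereas rearrangement is the main obstacle here.

## 4 From One-Time to Repeated Setups

Fix a schedule $\pi$, and let $o_j$ be the last operation of job $j$ in $\pi$. A *batching* of family $f$ cuts the operations of $f$, listed as in $\pi$, into consecutive nonempty *batches*. Given a batching of every family, we form a schedule $\pi_{\rm out}$ by sorting all batches by the position of their first operation in $\pi$.

The length $\mathrm{len}(B)$ of a batch $B$ of $f$ is its processing time plus a setup. This setup is $s(f)$ for the first batch and $\lambda s(f)$ for the others. We say that $B$ *delays* $j$ if its first operation does not come after $o_j$ in $\pi$. Let $D_{f,j}$ be the total length of the batches of $f$ that delay $j$.

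The batches that delay $j$ form a prefix of $\pi_{\rm out}$ that contains all of $j$. Hence
$$C_j^\lambda(\pi_{\rm out})\le\sum_f D_{f,j}.\tag{1}$$

**Theorem 1.** *Let $\lambda\in[0,1]$. Every schedule $\pi$ can be transformed in each of the following ways with $O(m^2)$ arithmetic operations.*

*(a) At random, so that $\mathbb E[C_j^\lambda(\pi_{\rm out})]\le(1+\sqrt{\lambda/2})\,C_j^0(\pi)$ for every job $j$.*

*(b) Deterministically, so that $C^\lambda(\pi_{\rm out})\le(1+\sqrt{\lambda/2})\,C^0(\pi)$.*

*(c) Deterministically, so that $C_j^\lambda(\pi_{\rm out})\le(1+\sqrt\lambda)\,C_j^0(\pi)$ for every job $j$.*

*Proof.* Fix $j$ and consider the prefix of $\pi$ that ends with $o_j$. A family that does not occur in it has $D_{f,j}=0$. If $f$ does occur, let $s=s(f)$ and let $x$ be the processing time of $f$ in the prefix. Then $f$ contributes exactly $s+x$ to $C_j^0(\pi)$, so by (1) it suffices to compare $D_{f,j}$ with $s+x$. If $s=0$, we make every operation its own batch and get $D_{f,j}=x$. So let $s>0$.

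For (a), draw $U$ uniformly from $[0,1)$. Give each operation of $f$ the label $\lceil P/(bs)-U\rceil\ge0$, where $P$ is the processing time of $f$ up to and including that operation. Operations with equal labels form a batch.

The batches of $f$ that delay $j$ have labels at most $L=\lceil x/(bs)-U\rceil$. So there are at most $L+1$ of them, and their total processing time is at most $(L+U)bs$. Since $\mathbb E[L]=x/(bs)$,
$$\mathbb E[D_{f,j}]\le s+\frac{\lambda x}{b}+x+\frac{bs}{2}=\Big(1+\frac b2\Big)(s+x).$$

For (b), let $\omega(B)$ be the total weight of the jobs that $B$ delays. For each family choose a batching that minimizes
$$\sum_j w(j)D_{f,j}=\sum_B\omega(B)\,\mathrm{len}(B).$$
This is a shortest path problem on the possible cut positions, with one arc for each possible batch. Its minimum is at most the expected value for the batching in (a). Summing over the families proves (b).

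For (c), use the labels $\lfloor P/(\sqrt\lambda\,s)\rfloor$. At most $1+x/(\sqrt\lambda\,s)$ batches of $f$ delay $j$, and their processing time is at most $x+\sqrt\lambda\,s$. Hence $D_{f,j}\le(1+\sqrt\lambda)(s+x)$. ∎

## 5 Tightness of the Bound

Throughout this section let
$$c=b+\lambda,\qquad \theta=\frac bc=\frac{2}{2+b}\in[2-\sqrt2,\,1).$$
We will use the identities $(1-\theta)/c=\lambda/c^2=\theta^2/2$.

### 5.1 A Hard Profile for One Family

Let $Z$ be the sum of $G$ independent uniform variables on $[0,b]$, where $G$ is independent of them and $\Pr[G\ge k]=\theta^k$ for $k\ge0$. Put $W(x)=\Pr[Z>x]$. In our instance, $W(x)$ will roughly be the fraction of a family's jobs that are unfinished once $x$ units of its work have been needed.

We have $W=1$ on the negative axis and $W(0)=\theta$. On $[0,\infty)$ the function is continuous and decreases strictly to $0$. Conditioning on the first summand, and computing $\mathbb E[Z]$, gives
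$$cW(x)=\int_{x-b}^xW\quad(x\ge0),\qquad\qquad \int_0^\infty W=\frac{\theta}{1-\theta}\cdot\frac b2=1.\tag{2}$$

Define $V(x)=\int_{x-b}^\infty W$. Then $V(0)=1+b$, and $V(x)\to0$ as $x\to\infty$.

With a single setup of length $1$, this profile costs $1+\int_0^\infty W=2$. The next lemma shows that every way of batching it costs essentially $2+b$ or more.

**Lemma 1.** *For all $0\le y_1\le\dots\le y_\ell$,*
$$1+y_1+\sum_{k=2}^\ell W(y_{k-1})(\lambda+y_k-y_{k-1})\ \ge\ 2+b-V(y_\ell).$$

*Proof.* Let $0\le x\le y$. Since $W$ is nonincreasing, $\int_x^{y-b}W\le(y-b-x)W(x)$, whichever limit of integration is larger. By (2),
$$V(x)-V(y)=cW(x)+\int_x^{y-b}W\le W(x)(\lambda+y-x).$$
So the sum in the lemma is at least $V(y_1)-V(y_\ell)$. Finally, $W\le1$ implies $y_1+V(y_1)\ge V(0)=1+b$. ∎

### 5.2 The Shape of the Profile

If $W$ were convex, later jobs would have longer operations, and there would be little reason to reorder them. It is not convex, and we need to measure by how much.

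For $x\ge0$ let
$$g(x)=\frac{W(x-b)-W(x)}{c}>0.$$
By (2), this is the right derivative of $-W$. It tends to $0$ and is continuous except for a downward jump at $b$. Moreover,
$$cg(x)=\int_{x-b}^x g\quad(x\ge b),\qquad cg'(x)=g(x)-g(x-b)\quad(x>b,\ x\ne2b).\tag{3}$$
Put $g_0=g(0)=\theta^2/2$. Solving the linear differential equations on the first two intervals gives
$$1-W(x)=(1-\theta)e^{x/c},\qquad g(x)=g_0e^{x/c}\qquad(0\le x<b),\tag{4}$$
$$g(b+cz)=g_0e^z(e^\theta-1-z)\qquad(0\le z\le\theta).\tag{5}$$

Let $x^*$ be the smallest $x\ge b$ with $g(x)\le g_0$, and define
$$v^*=W(x^*),\qquad T=\int_0^\infty \frac{W(x)\,g'(x)^+}{g(x)^2}\,dx.$$

**Lemma 2.** *(a) If $x\ge x^*$ and $0\le y\le x\le y'$, then $g(y)\ge g(x)\ge g(y')$.*

*(b) $(1-v^*)\,T<1$.*

*Proof.* We begin with an observation.

(∗) *If $z\ge b$ and $g(z)$ is the minimum of $g$ on $[z-b,z]$, then $g$ is nonincreasing on $[z,\infty)$.*

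Indeed, on $[z,z+b]$, equation (3) gives $cg'(x)\le g(x)-g(z)$. So $e^{-x/c}(g(x)-g(z))$ is nonincreasing there. This implies $g(x)\le g(z)$ and therefore $g'(x)\le0$. Now $z+b$ satisfies the hypothesis again, and (∗) follows by induction.

Since $g\ge g_0$ on $[0,x^*)$, applying (∗) at $x^*$ proves (a).

The same inequality gives $W(x^*-y)\ge v^*+g_0y$ for $0\le y\le b$. By (2), $cv^*\ge bv^*+g_0b^2/2$. As $c-b=b^2/2$, this means
$$v^*\ge\theta^2/2.\tag{6}$$

By (4), the interval $[0,b]$ contributes to $T$ the amount
$$\int_0^b\frac{W}{1-W}=\frac{2}{\theta^2}\big(1-e^{-\theta}-\theta+\theta^2\big)\le1+\frac\theta3,\tag{7}$$
where we used $e^{-\theta}\ge1-\theta+\theta^2/2-\theta^3/6$. We distinguish two cases. The first one contains $\lambda=1$.

*Case 1: $e^\theta\le2$.* By (5) we have $x^*=b$, so (7) is all of $T$. Since $\theta>0.58$,
$$(1-v^*)T\le\Big(1-\frac{\theta^2}2\Big)\Big(1+\frac\theta3\Big)=1-\frac\theta6(\theta^2+3\theta-2)<1.$$

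*Case 2: $\delta=e^\theta-2>0$.* Note that $\delta<\min\{\theta,3/4\}$. By (5), on $[b,2b]$ the function $g$ rises from $g_0(1+\delta)$ to $g_0e^\delta$ and then falls.

We first claim that $g(x)\ge g(b)$ wherever $x>b$ and $g'(x)>0$. If $g(2b)\le g(b)$, this follows from (∗) with $z=2b$. Otherwise it follows from (∗) applied at the first $z>2b$ with $g(z)=g(b)$.

Next we bound the total rise of $g$ after $b$. For $x>2b$, integration by parts and (3) give
$$\int_0^b y\,g'(x-y)\,dy=cg(x)-bg(x-b)\ge bc\,g'(x).$$
Taking positive parts and integrating over $x>2b$ yields
$$\int_{2b}^\infty (g')^+\le\frac\theta2\int_b^\infty(g')^+.$$
These integrals are finite by (a). Hence
$$\int_b^\infty(g')^+\le2\int_b^{2b}(g')^+=2g_0(e^\delta-1-\delta).$$

For $x\ge b$ we have $W(x)\le\Pr[G\ge2]=2g_0$. So $[b,\infty)$ contributes to $T$ at most
$$\frac{4(e^\delta-1-\delta)}{(1+\delta)^2}\le\frac23\delta.$$
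Here we used $(1+\delta)^2\ge4\delta$ and $e^\delta-1-\delta\le\frac{\delta^2/2}{1-\delta/3}\le\frac23\delta^2$.

Together with (7), this gives
$$T\le1+\frac\theta3+\frac23(e^\theta-2)\le1.82\,\theta.$$
The last inequality holds at $\theta=\ln2$ and at $\theta=1$, and hence between them by convexity. Finally, $\theta(1-\theta^2/2)\le(2/3)^{3/2}<0.545$. By (6), $(1-v^*)T<1.82\cdot0.545<1$. ∎

### 5.3 The Instance

For $v>0$ let $X(v)=\min\{x\ge0:W(x)\le v\}$. This function is nonincreasing, vanishes for $v\ge\theta$, and tends to infinity as $v\to0$. By (2), $\int_0^\infty X=1$.

We can write $X(v)=\int_v^\infty\rho$, where $\rho(v)=1/g(X(v))$ for $v<\theta$ and $\rho(v)=0$ otherwise. The function $\rho$ is piecewise continuously differentiable. Its only jumps are at $W(b)$ and $\theta$, and both are downward.

Let $\psi=(\rho')^+$, with $\psi=0$ at the finitely many points where $\rho'$ does not exist. By Lemma 2(a), $\psi$ vanishes outside $[v^*,\theta]$. It is bounded and piecewise continuous. Since $\rho'(W(x))=g'(x)/g(x)^3$, the substitution $v=W(x)$ gives
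$$\int_0^\infty v\,\psi(v)\,dv=T.\tag{8}$$

We now spread the profile over $a$ jobs. For each integer $a\ge1$ define
$$p_{a,1}=X(1/a),\qquad p_{a,i}=X\Big(\frac{i-1}a\Big)-X\Big(\frac ia\Big)\quad(i\ge2).$$
Then $p_{a,1}$ is the largest of these numbers, $p_{a,i}=0$ for $i>a$, and
$$\sum_{i>q}p_{a,i}=X(q/a)\qquad(q\ge1).\tag{9}$$

The jobs are meant to finish in decreasing order of their indices. The numbers
$$d_{a,i}=(p_{a,i+1}-p_{a,i})^+$$
record where this puts a longer operation before a shorter one. The next lemma bounds their total over all scales.

**Lemma 3.** *There is an integer $a_0$, depending only on $\lambda$, such that for all $i\ge1$,*
$$(1-v^*)\sum_{a\ge a_0}\frac{d_{a,i}}{a}\le\frac1{i^2}.$$

*Proof.* We have $d_{a,1}=0$. For $i\ge2$ let $\psi_{a,i}$ be the supremum of $\psi$ on $[(i-1)/a,(i+1)/a]$. Because $\rho$ has no upward jump,
$$p_{a,i+1}-p_{a,i}=\int_{(i-1)/a}^{i/a}\big(\rho(v+1/a)-\rho(v)\big)\,dv\le\frac{\psi_{a,i}}{a^2}.$$
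Therefore
$$i^2\sum_{a\ge1}\frac{d_{a,i}}a\le\frac1i\sum_{a\ge1}\Big(\frac ia\Big)^3\psi_{a,i}.$$

The right side is the integral over $t>0$ of the step function $(i/a)^3\psi_{a,i}$ with $a=\lceil ti\rceil$. A nonzero term requires $1/2\le a/i\le2/v^*$, so these step functions are uniformly bounded and have uniformly bounded support. As $i\to\infty$, they converge almost everywhere to $t^{-3}\psi(1/t)$. By dominated convergence and (8), the right side tends to $T$.

By Lemma 2(b), the claimed inequality thus holds for all $i$ beyond some $i_0$, whatever $a_0$ is. Choose $a_0>(i_0+1)/v^*$. Then $\psi_{a,i}=0$ for $a\ge a_0$ and $2\le i\le i_0$, which covers the remaining $i$. ∎

**The instance $I_n$.** Let $n\ge a_0$ and $N=(n!)^2$. The jobs are $1,\dots,n$, all of weight $1$. For each $a\in\{1,\dots,n\}$ there are $N/a^2$ families *of class $a$*, all with setup time $1$. Every job $i\le a$ has one operation in each family of class $a$. Its processing time is $p_{a,i}$ if $a\ge a_0$, and $0$ otherwise.

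**Lemma 4.** *As $n\to\infty$, $\mathrm{Opt}_0(I_n)\le(2+o(1))N\ln n$.*

*Proof.* Process the jobs one after another in the order $n,n-1,\dots,1$. The setup of a family of class $a$ is counted in $a$ completion times, and an operation of job $i$ is counted in $i$ of them. By (9), the family contributes at most
$$a+\sum_i i\,p_{a,i}=a+2X(1/a)+\sum_{q\ge1}X(q/a)\le2a+2X(1/a).$$
As $X$ is nonincreasing and integrable, $X(1/a)=o(a)$. Multiplying by $N/a^2$ and summing over $a$ proves the lemma. ∎

### 5.4 Bounding the Gain from Reordering

Fix an arbitrary schedule of $I_n$ and order the jobs by their last operations. Let $S_q$ be the set of the first $n-q$ jobs. In the intended order this set would be $R_q=\{q+1,\dots,n\}$. We measure the deviation by
$$\phi(i)=|S_i\setminus R_i|=|R_i\setminus S_i|.$$
We also write
$$p_a(S)=\sum_{i\in S}p_{a,i},\qquad \Delta_a=\sum_{i=1}^{n-1}d_{a,i}\,\phi(i).$$

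**Lemma 5.** *Let $a_0\le a\le n$ and $1\le q\le n$. Then $p_a(S_q)\ge X(q/a)-\Delta_a$. If $q\le v^*a$, then $p_a(S_q)\ge X(q/a)$.*

*Proof.* By (9), $p_a(R_q)=X(q/a)$. Since $|R_q|=|S_q|$, summation by parts gives
$$p_a(R_q)-p_a(S_q)=\sum_{i=1}^{n-1}(p_{a,i+1}-p_{a,i})\,n_i,\qquad n_i=|R_q\cap R_i|-|S_q\cap R_i|.$$
If $i\ge q$, then $n_i=|R_i\setminus S_q|$ and $S_i\subseteq S_q$. If $i<q$, then $n_i=|S_q\setminus R_i|$ and $S_q\subseteq S_i$. In both cases $0\le n_i\le\phi(i)$, which proves the first claim.

If $q\le v^*a$, Lemma 2(a) gives $\rho(v)\ge\rho(q/a)\ge\rho(v')$ for $v\le q/a\le v'$. Hence $p_{a,i}\ge p_{a,i'}$ whenever $i\le q<i'$. So $R_q$ minimizes $p_a$ among all sets of $n-q$ jobs. ∎

Next we distribute the cost of the schedule among the families. The *level* of an operation is the number of jobs whose last operation does not come before it. A setup has the level of the operation it precedes. The cost of the schedule is then the sum, over all operations and setups, of duration times level.

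For a family $f$, let $q_1>\dots>q_\ell\ge1$ be the levels on which it has operations. Let $x_k$ be its total processing time on the levels $q_1,\dots,q_k$, and put $x_0=0$ and $q_{\ell+1}=0$. We charge $f$ the amount
$$\Phi_f=q_1+\lambda\sum_{k=2}^\ell q_k+\sum_{k=1}^\ell q_k(x_k-x_{k-1}).$$

The first setup of $f$ does occur on level $q_1$. The operations of a level are consecutive, so every family that occurs on a level is also set up on it, except possibly the family of the level's first operation. We therefore overcharge by at most $n$ per level, and
$$C^\lambda\ge\sum_f\Phi_f-n^2.\tag{10}$$

**Lemma 6.** *Every family $f$ of class $a$ satisfies $\Phi_f\ge\phi(a)$. If $a\ge a_0$, then with $\varepsilon_a=V(X(1/a))$,*
$$\Phi_f\ \ge\ a(2+b-\varepsilon_a)+\phi(a)-(1-v^*)\,a\,\Delta_a.$$

*Proof.* Each of the jobs $1,\dots,a$ has an operation in $f$. Their last operations lie on distinct levels, and $\phi(a)$ of these levels exceed $a$. So one of these jobs has its last operation, and hence all its operations, on levels at least $a+\phi(a)$. This shows
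$$q_1\ge a+\phi(a)$$
and proves the first claim.

Now let $a\ge a_0$ and $r_k=\min\{q_k,a\}$, so that $r_1=a$. Replace $q_k$ by $r_k$ in the two sums of $\Phi_f$ and sum by parts. This gives
$$\Phi_f\ge\phi(a)+a+\lambda\sum_{k=2}^\ell r_k+\sum_{k=1}^\ell(r_k-r_{k+1})\,x_k.\tag{11}$$

Put $y_k=X(q_{k+1}/a)=X(r_{k+1}/a)$ for $k<\ell$, and $y_\ell=X(1/a)$. This sequence is nondecreasing.

All operations of the jobs in $S_{q_{k+1}}$ have levels above $q_{k+1}$, so $x_k\ge p_a(S_{q_{k+1}})$. By Lemma 5, $x_k\ge y_k-\Delta_a$ for $k<\ell$, and even $x_k\ge y_k$ if $q_{k+1}\le v^*a$. Also $x_\ell\ge p_{a,1}=y_\ell$.

The indices with $q_{k+1}>v^*a$ form an initial segment. Their coefficients $r_k-r_{k+1}$ therefore add up to at most $(1-v^*)a$. Substituting $y_k$ for $x_k$ in (11) and summing by parts again, we obtain
$$\Phi_f\ge\phi(a)-(1-v^*)\,a\,\Delta_a+a(1+y_1)+\sum_{k=2}^\ell r_k(\lambda+y_k-y_{k-1}).$$
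By the definition of $X$, we have $r_k\ge aW(y_{k-1})$. Lemma 1 completes the proof. ∎

We can now determine the price of repeated setups.

**Theorem 2.** *For every $\lambda\in[0,1]$, the supremum of $\mathrm{Opt}_\lambda/\mathrm{Opt}_0$ over instances with any number of families equals $1+\sqrt{\lambda/2}$. This remains true if all weights and all setup times equal $1$.*

*Proof.* The upper bound is Theorem 1(b).

For the lower bound, take any schedule of $I_n$ and sum Lemma 6 over all families:
$$\frac1N\sum_f\Phi_f\ \ge\ \sum_{a=a_0}^n\frac{2+b-\varepsilon_a}{a}\ +\ \sum_{i=1}^{n-1}\phi(i)\left(\frac1{i^2}-(1-v^*)\sum_{a=a_0}^n\frac{d_{a,i}}a\right).$$
By Lemma 3, the second sum is nonnegative, whatever the order of the jobs. Since $\varepsilon_a\to0$ and $n^2\le N$, inequality (10) gives
$$\mathrm{Opt}_\lambda(I_n)\ge(2+b-o(1))\,N\ln n.$$
By Lemma 4, the ratio of the optima is at least $1+b/2-o(1)$. ∎

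Both optima depend continuously on the processing times. The theorem therefore also holds if these must be positive and rational.

## 6 Consequences

### 6.1 Machines That Hold Several Setups

Suppose the machine can hold the setups of $h$ families at once and can process operations of any family it holds. Loading $f$ takes time $s(f)$ the first time and $\lambda s(f)$ afterwards. Discarding a setup is free.

**Corollary 1.** *For every fixed $h\ge1$ and every $\lambda\in[0,1]$, the worst-case ratio between the optimum of this machine and $\mathrm{Opt}_0$, over instances with any number of families, is $1+\sqrt{\lambda/2}$.*

*Proof.* The upper bound holds because the machine may ignore its extra capacity.

For the lower bound, give each setup the level of the next operation. The first setup of a family has level at least $q_1$. On each level, at most $h$ families can be processed without being loaded on that level. So (10) holds with $hn^2$ in place of $n^2$, and the proof of Theorem 2 applies unchanged. ∎

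### 6.2 Approximation Algorithms

The one-time setup problem can be solved optimally in time $K!\cdot\mathrm{poly}(m)$ [9, Section 5]. It is also a special case of $1|prec|\sum w_jC_j$ [9, Sections 4 and 6], which has a polynomial-time $2$-approximation [3, 8]. Combining these facts with Theorem 1(b) and $\mathrm{Opt}_0\le\mathrm{Opt}_\lambda$ gives the following.

**Corollary 2.** *For $\lambda\in[0,1]$, the problem can be approximated in polynomial time within $1+\sqrt{\lambda/2}$ if $K$ is constant, and within $2+\sqrt{2\lambda}$ for arbitrary $K$. For $1|s_f,\ assembly|\sum w_jC_j$ these factors are $1+1/\sqrt2<1.71$ and $2+\sqrt2<3.42$.*

By Theorem 2, no algorithm, whatever its running time, can guarantee a factor below $1+\sqrt{\lambda/2}$ relative to $\mathrm{Opt}_0$ for all $K$.

## 7 Future Work

Our lower bound uses many families and many operations per job. It leaves open the exact price for a fixed number $K\ge2$ of families, and for jobs with a single operation. One may also ask for a single schedule that preserves the completion time of every job simultaneously. By Theorems 1(c) and 2, the best factor for this lies between $1+\sqrt{\lambda/2}$ and $1+\sqrt\lambda$.
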